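\documentclass[onecolumn,american]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{One-Cold Poisson Channel with Sufficient Diversity: A Short Proof of the Optimal Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider sending a uniform message without feedback over a one-cold Poisson channel (OCPC) that has at least as many bands as there are messages. Li showed that giving each message its own band minimizes the average error probability, for every duration and every leakage parameter. We give a short, elementary proof of this theorem. It uses one fact twice: given the number of detections in a region of constant intensity, their positions are independent and uniform. The first use expresses the probability of correct decoding as an expected maximum. The second shows that this expected maximum is largest when the codewords do not overlap. No code is modified, and no auxiliary decoder is needed. The closed-form error probability of the perfect OCPC follows in one line.
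\end{abstract}

\section{Introduction}

Can it ever help to let two messages share a band? In the one-cold Poisson channel (OCPC) of Li \cite{li2026onecold}, a receiver counts detections in $\mathsf{L}$ bands. At each instant, the band selected by the transmitter has rate $\alpha$, and the others have rate $1$. With $\mathsf{M}\le\mathsf{L}$ equally likely messages and no feedback, the obvious scheme is the \emph{constant code}, in which message $k$ selects band $k$ throughout. The main coding theorem of that paper \cite[Theorem 7]{li2026onecold} says that this code is exactly optimal. It is the source of the closed-form error probability of the perfect OCPC, where $\mathsf{L}=\infty$ and $\alpha=0$. The related problem of detecting one of $\mathsf{M}$ pulsed Poisson signals goes back at least to \cite{karp1968mary}.

The only earlier proof of the theorem that we know is the one in \cite{li2026onecold}, which transforms an arbitrary code step by step. It divides the regions used by the codewords into up to $2^{\mathsf{M}}-1$ Venn cells, and reassigns bands to remove the shared cells one at a time. To show that a removal does no harm, it builds a suboptimal decoder for the new code, splits into cases according to the transmitted message, and in one case compares this decoder with a further rule that knows the message. A binomial sum then gives the closed form.

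In this paper, we bound the performance of an arbitrary code directly, using only its $\mathsf{M}$ counts $N_{1},\ldots,N_{\mathsf{M}}$, where $N_{k}$ is the number of detections along codeword $k$. We study these counts when the channel is \emph{idle}, meaning that every band has rate $1$. There are two steps:
\begin{itemize}
\item The best probability of correct decoding is proportional to the mean of $\max_{k}\alpha^{N_{k}}$ in the idle channel. There, each $N_{k}$ is $\mathrm{Poi}(T)$, where $T$ is the duration, so the code affects only the dependence between the counts.
\item An extra detection along one codeword cannot lower the count of another. This implies that the mean is largest when the counts are independent, as they are for the constant code.
\end{itemize}
We also shorten the derivation of the bounds in \cite[Corollary 8]{li2026onecold}, and remark on non-uniform messages and on the uniqueness of optimal codes.

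Both steps use classical ideas. The first is the Poisson version of a formula for Gaussian signals used by Balakrishnan \cite{balakrishnan1961}. Mulgund's proof of the weak simplex conjecture \cite{mulgund2026} combines that formula with a much harder comparison to independent variables, and our proof has the same outline. The inequality in the second step is a special case of Harris's inequality \cite{harris1960}; see \cite{esary1967} for associated random variables and \cite[Chapter 20]{last2017} for Poisson processes. We do not invoke these results. The case we need follows by conditioning on a single count, in the way that Lehmann \cite{lehmann1966} obtains quadrant dependence from regression dependence. The description of codewords as regions and the likelihood $\alpha^{N_{k}}$ already appear in \cite{li2026onecold}. Our contribution is to observe that these ideas make the transformation of codes unnecessary.

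\subsection*{Notations}

We follow the notation of \cite{li2026onecold}. In particular, $[n]$ is $\{1,\ldots,n\}$, and $[\infty]$ is $\mathbb{N}=\{1,2,\ldots\}$. We take $0^{0}:=1$, and $\mathrm{Poi}(0)$ is the point mass at $0$. On $[\mathsf{L}]\times[0,T]$, intensities and uniform distributions refer to the product $\lambda$ of counting measure and Lebesgue measure.

\section{The Channel as a Point Process}

We recall the channel of \cite[Definition 1]{li2026onecold}, recording a detection in band $i$ at time $t$ as the point $(i,t)$.

\begin{defn}
Let $\mathsf{L}\in\mathbb{N}\cup\{\infty\}$, $\alpha\ge0$ and $T>0$. An input of the $(\mathsf{L},\alpha)$\emph{-OCPC} of duration $T$ is a measurable function $x:[0,T]\to[\mathsf{L}]$. Its \emph{region} is $U:=\{(x(t),t):t\in[0,T]\}$, which has $\lambda(U)=T$. The output is a Poisson point process $Y\subseteq[\mathsf{L}]\times[0,T]$ with intensity $\alpha$ on $U$ and intensity $1$ elsewhere.
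\end{defn}

A code for $\mathsf{M}$ messages consists of inputs $x_{1},\ldots,x_{\mathsf{M}}$ and a decoder $g(Y)\in[\mathsf{M}]$, which may be randomized.\footnote{Randomizing the encoder as well does not help, since we can condition on its randomness. Probabilities and expectations that involve $g$ also average over the randomness of $g$.} Write $\epsilon^{*}(\mathsf{L},\alpha,T,\mathsf{M})$ for the infimum over all codes of the error probability with a uniform message. Write $\mathsf{M}^{*}(\mathsf{L},\alpha,T,\epsilon)$ for the largest $\mathsf{M}$ for which some code has error probability at most $\epsilon$.

The only outside fact we use is the standard construction of a Poisson process \cite[Chapter 2]{kingman1993}. Its restrictions to disjoint regions are independent Poisson processes. On a region of measure $T$ where the intensity is a constant $\beta$, it can be generated by taking the first $N$ terms of an i.i.d.\ uniform sequence, with $N\sim\mathrm{Poi}(\beta T)$ independent of the sequence.

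\section{Optimality of the Constant Code with Sufficient Diversity}

The following is \cite[Theorem 7]{li2026onecold}, with the optimal code made part of the statement.

\begin{thm}
\label{thm:main}Let $\mathsf{M}\in\mathbb{N}$, $\mathsf{M}\le\mathsf{L}\le\infty$, $\alpha\ge0$ and $T>0$. Take independent $Z_{1}\sim\mathrm{Poi}(\alpha T)$ and $Z_{2},\ldots,Z_{\mathsf{M}}\sim\mathrm{Poi}(T)$. Draw $\hat{K}$ uniformly from $\mathrm{argmin}_{k}Z_{k}$ if $\alpha\le1$, and from $\mathrm{argmax}_{k}Z_{k}$ if $\alpha>1$. Then
\[
\epsilon^{*}(\mathsf{L},\alpha,T,\mathsf{M})=\mathbb{P}(\hat{K}\neq1),
\]
and this value is attained by the constant code $x_{k}(t)=k$. For the perfect OCPC, this becomes
\begin{equation}
\epsilon^{*}(\infty,0,T,\mathsf{M})=1-\frac{e^{T}}{\mathsf{M}}\big(1-(1-e^{-T})^{\mathsf{M}}\big).\label{eq:closed}
\end{equation}
\end{thm}

The next statement shows that the perfect OCPC carries one nat per unit time, with no dispersion term. It is \cite[Corollary 8]{li2026onecold}, with the range $\epsilon\le1/12$ widened to $\epsilon\le1/3$.

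\begin{cor}
\label{cor:perfect}If $T>0$ and $0<\epsilon\le1/3$, then
\[
0\le\ln\mathsf{M}^{*}(\infty,0,T,\epsilon)-\max\{T-\ln(1/\epsilon),0\}\le2.
\]
If $0<R<1$, then $-T^{-1}\ln\epsilon^{*}(\infty,0,T,\lceil e^{TR}\rceil)\to1-R$ as $T\to\infty$.
\end{cor}

\smallskip

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take any code. Let $U_{k}$ be the region of $x_{k}$, and let $N_{k}:=|Y\cap U_{k}|$. Write $\mathbb{P}_{k}$ for the law of $Y$ given message $k$, and $\mathbb{P}_{0}$ for the idle law, which has intensity $1$ everywhere. For each fixed $k$, under both $\mathbb{P}_{k}$ and $\mathbb{P}_{0}$, we can generate the output as
\begin{equation}
Y=Y'\cup\{V_{1},\ldots,V_{N_{k}}\},\label{eq:rep}
\end{equation}
where $Y'$ is a Poisson process of intensity $1$ outside $U_{k}$, the points $V_{1},V_{2},\ldots$ are i.i.d.\ uniform in $U_{k}$, and $Y'$, $(V_{j})_{j}$, $N_{k}$ are independent.

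\emph{Step 1: an expected maximum.} In (\ref{eq:rep}), the two laws differ only in the distribution of $N_{k}$, which is $\mathrm{Poi}(\alpha T)$ under $\mathbb{P}_{k}$ and $\mathrm{Poi}(T)$ under $\mathbb{P}_{0}$. Dividing the two mass functions gives $\mathrm{d}\mathbb{P}_{k}/\mathrm{d}\mathbb{P}_{0}=e^{(1-\alpha)T}\alpha^{N_{k}}$. The probability of correct decoding is therefore
\begin{equation}
\frac{1}{\mathsf{M}}\sum_{k=1}^{\mathsf{M}}\mathbb{P}_{k}(g(Y)=k)
=\frac{e^{(1-\alpha)T}}{\mathsf{M}}\,\mathbb{E}_{0}\big[\alpha^{N_{g(Y)}}\big]
\le\frac{e^{(1-\alpha)T}}{\mathsf{M}}\,\mathbb{E}_{0}\Big[\max_{k}\alpha^{N_{k}}\Big].\label{eq:max}
\end{equation}
Equality holds if $g$ picks a smallest count (a largest count when $\alpha>1$), with any rule for ties.

\emph{Step 2: independence is best.} Fix $s\ge0$, and let $A_{k}:=\{\alpha^{N_{k}}\le s\}$. We claim that
\begin{equation}
\mathbb{P}_{0}\Big(\max_{k}\alpha^{N_{k}}\le s\Big)=\mathbb{P}_{0}(A_{1}\cap\cdots\cap A_{\mathsf{M}})\ge\prod_{k=1}^{\mathsf{M}}\mathbb{P}_{0}(A_{k}).\label{eq:prod}
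\end{equation}
We may assume that the product is positive. Fix $k\ge2$, and put $B:=A_{1}\cap\cdots\cap A_{k-1}$ and $h(n):=\mathbb{P}_{0}(B\,|\,N_{k}=n)$. Raising $N_{k}$ by one in (\ref{eq:rep}) adds a point to $Y$, which lowers none of the counts. So if $\alpha\le1$, then $h$ is nondecreasing, and $A_{k}$ is an upper tail of $N_{k}$. If $\alpha>1$, then $h$ is nonincreasing, and $A_{k}$ is a lower tail of $N_{k}$. Either way, every value of $h(N_{k})$ on $A_{k}$ is at least every value off $A_{k}$, so
\begin{equation}
\mathbb{P}_{0}(B\,|\,A_{k})=\mathbb{E}_{0}[h(N_{k})\,|\,A_{k}]\ge\mathbb{E}_{0}[h(N_{k})]=\mathbb{P}_{0}(B).\label{eq:step}
\end{equation}
Applying this for $k=2,\ldots,\mathsf{M}$ gives (\ref{eq:prod}).

The product in (\ref{eq:prod}) is the same for all codes, because each $N_{k}$ is $\mathrm{Poi}(T)$ under $\mathbb{P}_{0}$. The constant code, which exists since $\mathsf{L}\ge\mathsf{M}$, has disjoint regions and hence independent counts. It thus gives equality in (\ref{eq:prod}) for every $s$. Since $\mathbb{E}[W]=\int_{0}^{\infty}\mathbb{P}(W>s)\,\mathrm{d}s$ for $W\ge0$, it maximizes the right-hand side of (\ref{eq:max}), and so it is optimal with the decoder of Step 1. When ties are broken uniformly, its error probability is $\mathbb{P}(\hat{K}\neq1)$ for message $1$, and the same for every other message by symmetry.

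Finally, if $\alpha=0$, then $\max_{k}\alpha^{N_{k}}$ is the indicator that some count is zero. For the constant code, this event has idle probability $1-(1-e^{-T})^{\mathsf{M}}$, and (\ref{eq:max}) gives (\ref{eq:closed}).
\end{IEEEproof}

\smallskip

\begin{IEEEproof}[Proof of Corollary \ref{cor:perfect}]
Let $p:=e^{-T}$ and $u:=(\mathsf{M}-1)p$. By the geometric sum formula, (\ref{eq:closed}) can be written as
\[
\epsilon^{*}(\infty,0,T,\mathsf{M})=\frac{1}{\mathsf{M}}\sum_{j=0}^{\mathsf{M}-1}\big(1-(1-p)^{j}\big).
\]
Since $1-jp\le(1-p)^{j}\le(1+p)^{-j}\le(1+jp)^{-1}$, the $j$-th term lies between $jp/(1+u)$ and $jp$. Averaging over $j$,
\begin{equation}
\frac{u}{2(1+u)}\le\epsilon^{*}(\infty,0,T,\mathsf{M})\le\frac{u}{2}.\label{eq:sandwich}
\end{equation}
Hence an error probability of at most $\epsilon\le1/3$ is attainable if $u\le2\epsilon$, and only if $u\le2\epsilon/(1-2\epsilon)\le6\epsilon$. With $m:=\max\{\epsilon e^{T},1\}$, this gives
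\[
m\le\lfloor1+2\epsilon e^{T}\rfloor\le\mathsf{M}^{*}(\infty,0,T,\epsilon)\le1+6\epsilon e^{T}\le7m.
\]
The first claim follows because $\ln7<2$. For $\mathsf{M}=\lceil e^{TR}\rceil$, we have $u=(1+o(1))e^{-(1-R)T}\to0$, so (\ref{eq:sandwich}) gives the second claim.
\end{IEEEproof}

\smallskip

\begin{rem}
The message need not be uniform. If message $k$ has probability $\pi_{k}$, the bound in (\ref{eq:max}) becomes $e^{(1-\alpha)T}\mathbb{E}_{0}[\max_{k}\pi_{k}\alpha^{N_{k}}]$, and maximum a posteriori decoding attains it. Step 2 applies unchanged with $A_{k}:=\{\pi_{k}\alpha^{N_{k}}\le s\}$. So for $\mathsf{L}\ge\mathsf{M}$, the constant code with this decoder is optimal for every message distribution.
\end{rem}

\begin{rem}
Let $\alpha\neq1$ and $\mathsf{L}\ge\mathsf{M}$, and let the message be uniform. Then a set of codewords, with its best decoder, is optimal if and only if $\lambda(U_{j}\cap U_{k})=0$ for all $j\neq k$. This condition is sufficient because it makes the counts independent. Conversely, suppose after relabelling that $\mu:=\lambda(U_{1}\cap U_{2})>0$, and take $s$ strictly between $\alpha$ and $1$. Then $A_{k}=\{N_{k}\ge1\}$ if $\alpha<1$, and $A_{k}=\{N_{k}=0\}$ if $\alpha>1$. In both cases every $A_{k}$ has positive idle probability, and
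\[
\mathbb{P}_{0}(A_{1}\cap A_{2})-\mathbb{P}_{0}(A_{1})\mathbb{P}_{0}(A_{2})=e^{-2T}(e^{\mu}-1)>0.
\]
Together with (\ref{eq:step}) for $k\ge3$, this makes (\ref{eq:prod}) strict on an interval of values of $s$. The right-hand side of (\ref{eq:max}) is then strictly smaller than for the constant code.
\end{rem}

\end{document}
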